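# The Complexity of Transmission Scheduling with Multiple Priority Queues

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A transmitter holds $N$ prioritized queues and trades utility against energy over a Markov channel. Fu and van der Schaar argued that the priorities reduce this problem to $N$ one-dimensional problems. We show that this decomposition is incorrect, and that no efficient replacement exists unless P = PSPACE. Even with linear utilities and constant-rate arrivals, approximating the optimal value to inverse-polynomial accuracy is PSPACE-complete. The hardness extends to the Shannon energy function, to the long-run average criterion and to compactly stored policies. We then consider unlimited buffers, for which strict priority is optimal, the state-value function is concave and supermodular, and the optimal rate is monotone. Finding that rate is still PSPACE-hard. Moreover, when the channel has long memory, a near-optimal scheduler needs $N^{\Omega(\log\log N)}$ channel samples, whatever its computing power. All of these results rest on one construction, in which the backlogs store the variables of a multistage stochastic program and bursts of channel capacity read them.

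## I. INTRODUCTION

A wireless transmitter saves energy by holding data until the channel improves, and it pays for the saving in delay. When the data differ in importance, the scheduler must track one backlog per class, so the state space grows exponentially with the number of classes. In this paper, we ask whether the structure of the scheduling problem can remove this growth.

The single-queue problem is well understood. The energy-delay trade-off is analyzed in [2]. Concavity of the state-value function and monotonicity of the optimal policy are established in [3], and online learning algorithms are developed in [4][5]. In [1], Fu and van der Schaar use concavity to learn a compact piece-wise linear approximation of the post-decision state-value function. They also treat $N$ priority queues, and their Theorem 7 states that $N$ one-dimensional value functions determine the optimal policy.

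Lower bounds are known for richer models. Optimal control of multiclass queueing networks is EXP-complete [6]. Online stochastic matching, with indivisible decisions on an arbitrary graph, is PSPACE-hard to approximate [7]. Two-stage stochastic linear programs are #P-hard at high accuracy, and multistage programs are PSPACE-hard when the decisions affect the probabilities [8][9]. These results do not cover our problem, which has one server, divisible traffic, exogenous randomness and a concave objective.

Other work avoids large state spaces by sampling. Algorithms of this kind are given in [10] for optimal stopping and in [11][12] for multistage convex problems. Their cost does not depend on the number of exogenous states, but it is exponential in a power of the inverse accuracy. One may hope that supermodularity, the property on which [1] builds, makes the cost polynomial.

We show that neither priorities nor supermodularity make the problem tractable in general. The main new step is a simulation theorem. A single prioritized link can reproduce any multistage program whose cost is a sum of hinge functions with random offsets. Buffer overflow supplies general linear forms. Without overflow, the link still supplies all differences of two variables. Table 1 places the results among the earlier ones.

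Table 1. Lower bounds for stochastic control problems

| Model | Accuracy | Lower bound |
|---|---|---|
| Multiclass queueing networks [6] | Exact | EXP-complete |
| Online matching [7] | Constant factor | PSPACE-hard |
| Two-stage linear programs [8][9] | Exponentially small error | #P-hard |
| One link, finite buffers (Theorem 2) | Inverse-polynomial error | PSPACE-complete |
| One link, supermodular (Theorem 4) | Exponentially small error | PSPACE-hard |
| One link, supermodular, sampled channel (Theorem 5) | Inverse-polynomial error | $N^{\Omega(\log\log N)}$ samples |

Section II describes the model and gives a counterexample to the decomposition. Section III presents the simulation theorem. Sections IV and V apply it to finite and unlimited buffers, and Section VI concludes. The proofs are in the Appendix.

## II. FORMULATING PRIORITIZED SCHEDULING AS AN MDP

We use a special case of the Markov decision process (MDP) in [1, Section V]. There are $N$ queues, each with a buffer of size $B$. Their weights are $0<w_1<\dots<w_N$, so a larger index means a higher priority. This reverses the indexing of [1].

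At slot $t=1,2,\dots$, the scheduler observes the backlog vector $\boldsymbol x_t$ and the state $h_t$ of a finite Markov chain on $\mathcal H$. It transmits a real vector $0\le \boldsymbol y_t\le \boldsymbol x_t$. A constant vector $\boldsymbol a$ then arrives:

$$\boldsymbol x_{t+1}=\min(\boldsymbol x_t-\boldsymbol y_t+\boldsymbol a,\,B). \tag{1}$$

With the Lagrange multiplier of the energy constraint set to one, the optimal value from a given initial state is

$$J^*=\max\; E\sum_{t\ge1}\alpha^{t-1}\Big[\sum_i w_iy_{i,t}-c\Big(h_t,\sum_i y_{i,t}\Big)\Big]. \tag{2}$$

Unless stated otherwise, the transmission cost is

$$c(h,y)=p_hy+K(y-R_h)^+,\qquad K>w_N. \tag{3}$$

We call $p_h\ge 0$ the *price* and $R_h\ge0$ the *peak rate*. A state with $p_h=R_h=0$ is *blocked*. Adding one to all weights and prices leaves (2) unchanged and makes $c$ strictly increasing. Hence the model satisfies the assumptions and the priority definition of [1].

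We will often use one consequence of (1): withholding data never makes a later decision infeasible. In particular, it is optimal to send nothing in a blocked state.

When $B=\infty$, the problem has the structure that the literature seeks. The argument is the standard one of Topkis [13], in the form used for inventories in [14].

**Proposition 1.** Let $B=\infty$ and $\alpha<1$, and put $X_i=\sum_{j\ge i}x_j$. Then (2) is equivalent to minimizing energy plus the holding costs $(1-\alpha)w_i$ per unit of post-decision backlog. Serving in priority order is optimal. The state-value function is concave and supermodular in $\boldsymbol X$, and the smallest optimal total rate is non-decreasing in $\boldsymbol X$.

Proof: See Appendix A.

Priority fixes the order of service, but it does not decouple the queues. According to [1, Theorem 7], the decision for the highest-priority queue is independent of the other backlogs. The following example shows otherwise.

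**Example.** Let $(w_1,w_2)=(0.8,1)$ and $\alpha=0.9$, with no arrivals. Slot 1 has price $1/2$ and peak rate 2. Slot 2 has price 0 and peak rate 1. All later slots are blocked.

From $\boldsymbol x=(0,1)$, sending earns $0.5$ per unit and waiting earns $0.9$, so $y_2=0$. From $\boldsymbol x=(1,1)$, the first decision $(y_1,y_2)$ has value

$$0.9+0.3y_1-0.4y_2+0.72\min(1-y_1,\,y_2)\;\le\;1.21-0.01y_1+0.01y_2 .$$

Equality holds at $(0,1)$, which is therefore the unique optimum. Thus the low-priority backlog changes the high-priority decision from 0 to 1.

The queues interact because they compete for future capacity. We next show that this interaction can carry out general computations.

## III. BACKLOG-BASED SIMULATION OF STOCHASTIC PROGRAMS

**Definition (Hinge program).** Let $\xi_1,\dots,\xi_n$ be a finite Markov chain, not necessarily time-homogeneous, with $\xi_1$ fixed. The variable $v_k\in[0,1]$ is chosen after $\xi_1,\dots,\xi_k$ are observed, and $v_0=0$. The cost is

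$$C(v)=E\sum_e \mu_e\big(\ell_e(v)-o_e(\xi_{k(e)})\big)^+ . \tag{4}$$

Here $\ell_e$ is a fixed sum of $L_e\ge1$ differences $v_i-v_j$ with $0\le i,j\le k(e)$. The offsets are integers with $|o_e|\le L_e$. The weights $\mu_e\ge0$ are rational and sum to one.

The *size* of the program is $S=n+\sum_eL_e$, and its minimum cost is $C^*$. It is a *difference program* if every $L_e$ equals 1. We write $\operatorname{clip}$ for the projection onto $[0,1]$.

**Theorem 1.** Let a hinge program of size $S$ and a rational $\alpha\in(0,1]$ be given. Put $N=2S$ and $\sigma=\alpha^{2N}/(30N^3)$. In polynomial time, one can construct a number $J_0$ and a scheduling instance with

$$w_i=i,\quad a_i\in\{2N,6N\},\quad B=6N(N+1),\quad K=N+1,\quad p_h\le N,$$

such that the following hold.

(i) $J^*=J_0-\sigma C^*$.

(ii) Every deterministic policy has value at most $J_0-\sigma C(v)$ for some feasible $v$ with $v_1=\operatorname{clip}(y_{1,1}-1)$.

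(iii) All slots after $2N+1$ are blocked. The offsets enter the instance only through the peak rates, and each peak rate depends on at most one value $o_e(\xi)$.

(iv) For a difference program, (i)–(iii) also hold with $B=\infty$.

Proof: See Appendix B.

The construction has three parts.

- **Writing.** The channel enters a deepening fade, with price close to $t$ at slot $t$. Queues above $t$ are then emptied, and queues below $t$ are not served. The scheduler is almost indifferent about queue $t$, and its choice remains stored in that backlog.
- **Reading.** With small probability, the channel offers one last burst of free capacity. The size of the burst is close to the total backlog of the queues above a chosen index. The resulting utility contains a hinge function of a sum of consecutive stored values.
- **Masking.** If an outage precedes the burst, every second queue overflows and loses its stored value. The burst then reads only the remaining queues, which yields general linear forms.

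## IV. COMPLEXITY OF SCHEDULING WITH FINITE BUFFERS

### A. Approximating the optimal value

**Theorem 2.** Computing $J^*$ to within $\varepsilon$ is PSPACE-complete when the channel is given explicitly and $1/(1-\alpha)$ is given in unary. It remains PSPACE-hard when $B$, $K$, the weights, the arrival rates, the prices and $1/\varepsilon$ are all polynomially bounded.

Proof: See Appendix C.

Since $0\le J^*\le\mathrm{poly}(N)$ in the hard instances, there is also no fully polynomial scheme with relative error, unless P = PSPACE.

A direct encoding of Boolean choices would fail here, because the scheduler can take fractional decisions. We instead encode the interactive proof for PSPACE [15][16][17]. Its verifier carries only one field element from round to round, in addition to its coins. A fractional decision then acts as a randomized prover, which has no advantage.

The next theorem shows that the result depends neither on discounting nor on the form (3).

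**Theorem 3.** Approximating the optimal value to inverse-polynomial accuracy is PSPACE-hard in each of the following settings.

(i) The objective is the long-run average of utility minus cost, and the channel is irreducible.

(ii) The objective is (2), and the cost is the Shannon energy function $c(h,y)=(2^y-1)/g_h$ used in [1], with the gains $g_h$ written in binary.

(iii) The objective is the discounted utility, subject to a budget on the discounted cost.

Proof: See Appendix D.

### B. Consequences for online learning and storage

In the following, "polynomial" refers to the size of the instance with the parameters of Theorem 2 in unary.

**Corollary.** (i) If a randomized scheduler with polynomial preprocessing and polynomial time per slot is $\varepsilon$-optimal on all instances, then PSPACE = BPP.

(ii) If every instance has an $\varepsilon$-optimal policy described by a circuit of polynomial size, then PSPACE = MA.

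Proof: Appendix C maps a quantified formula to an instance with $J^*=J_0$ if it is true and $J^*\le J_0-4\varepsilon$ if it is false. Rewards after slot $2N+1$ are non-positive, and earlier rewards are polynomially bounded. Repeated simulation of the first $2N+1$ slots of an $\varepsilon$-optimal policy therefore distinguishes the two cases. For (ii), Merlin supplies the circuit, and Arthur simulates it after replacing infeasible decisions by zero. ∎

Part (i) covers learning algorithms with polynomial convergence time, since their training can be simulated. Part (ii) permits unlimited training. It thus applies to any compact approximation of the post-decision state-value function from which near-optimal decisions can be computed efficiently.

## V. COMPLEXITY OF SCHEDULING WITH SUPERMODULAR STRUCTURE

In this section $B=\infty$, so Proposition 1 applies. The only remaining decision is one scalar rate per slot, and it is monotone in the backlogs.

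### A. Known Markov channel

**Theorem 4.** Fix any rational $\alpha\in(0,1)$ and let $B=\infty$. Finding the optimal decision in the first slot is PSPACE-hard. So is finding the first decision of a $2^{-\kappa_0N}$-optimal policy, for a constant $\kappa_0$ that depends on $\alpha$.

Proof: See Appendix E.

The proof passes a truth value backward in time as the slope of the state-value function. Each quantifier halves the slope, which explains the exponentially small gap. Nested expectations are used in a related way for compound options in [18].

### B. Unknown channel with long memory

We now let the channel state record a long history, as is needed for non-Markovian fading. The scheduler learns about the channel through a simulator. One call takes any channel state and returns a sample of the next state, together with the price and peak rate of that sample.

**Theorem 5.** For infinitely many $N$, there is a family of instances with $B=\infty$, $w_i=i$, $a_i\le 6N$ and $\alpha=1-1/(4N)$, and an $\varepsilon\ge N^{-O(1)}$, with the following property. Every randomized scheduler that is $\varepsilon$-optimal in expectation throughout the family makes $N^{\Omega(\log\log N)}$ simulator calls in the worst case before its first transmission.

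Proof: See Appendix F.

This bound needs no complexity assumption. It shows that concavity and supermodularity together do not give a sample complexity that is polynomial in the number of queues, the effective horizon and $1/\varepsilon$.

The proof replaces each quantifier by a matching problem on a Ruzsa–Szemerédi graph, adapted from the monotonicity-testing lower bound of [19]. One such gate shrinks the slope by a constant factor, but it multiplies the number of samples by an unbounded factor. We compose $\log N$ gates, up to a constant, in the pattern of recursive Fourier sampling [20].

## VI. CONCLUSIONS

We have shown that one wireless link with prioritized constant-rate traffic can simulate multistage stochastic programs. With finite buffers, near-optimal scheduling is PSPACE-hard. With unlimited buffers, the problem is concave and supermodular, yet it is PSPACE-hard at high accuracy and has superpolynomial sample complexity at moderate accuracy.

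These are worst-case results for a growing number of classes and specially designed channels. They do not cover i.i.d. fading. It also remains open whether the unlimited-buffer problem has a fully polynomial scheme for explicit channels, or a quasi-polynomial scheme for sampled channels.

## Appendix

*Appendix A: Proof of Proposition 1*

Let $\Delta_i=w_i-w_{i-1}$, with $w_0=0$. Let $A_i$ and $Z_i$ be the sums over $j\ge i$ of the arrivals and of the post-decision backlogs. The utility in a slot is $\sum_i\Delta_i(X_i-Z_i)$, and $\boldsymbol X_{t+1}=\boldsymbol Z_t+\boldsymbol A$. Hence the discounted utility equals

$$\sum_i\Delta_iX_{i,1}+\text{const}-(1-\alpha)\sum_t\alpha^{t-1}\sum_i\Delta_iZ_{i,t}.$$

This gives the equivalence with holding costs. For a total rate $y$, priority order yields $Z_i=(X_i-y)^+$, the smallest possible value for every $i$. By induction on $t$, priority order is optimal.

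The minimum cost $W$ is the limit of value iteration from zero, with the update

$$W^+(\boldsymbol X,h)=\min_{y\ge0}\big[c(h,y)+F((\boldsymbol X-y\boldsymbol 1)^+,h)\big],$$

$$F(\boldsymbol Z,h)=(1-\alpha)\sum_i\Delta_iZ_i+\alpha E[W(\boldsymbol Z+\boldsymbol A,h')\mid h].$$

Rates above the backlog may be allowed, since they never help. Suppose that $W$ is non-decreasing and that $W(\boldsymbol X-s\boldsymbol 1,h)$ is convex and submodular in $(\boldsymbol X,s)$. Then $F$ has the same properties, and

$$W^+(\boldsymbol X-s\boldsymbol 1,h)=\min\{c(h,s'-s)+F(\boldsymbol D-s'\boldsymbol 1,h):\ s'\ge s,\ \boldsymbol D\ge \boldsymbol X,\ \boldsymbol D\ge s'\boldsymbol 1\}.$$

The constraints define a convex sublattice. Partial minimization over such a set preserves convexity and submodularity [13], so the properties pass to $W^+$ and to the limit. After $\boldsymbol D$ is eliminated, the objective is submodular in $(\boldsymbol X,s')$. Its smallest minimizer $s'$ is therefore non-decreasing in $\boldsymbol X$. ∎

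*Appendix B: Proof of Theorem 1*

**Step 1: Assigning variables to slots.** Split the slots $1,\dots,N$ into consecutive pairs. For $k=1,\dots,n$ in turn, do the following.

- Give the next pair the labels $(k,k)$.
- For each term $e$ with $k(e)=k$, and each difference $v_i-v_j$ in $\ell_e$, give the next pair the labels $(j,i)$.

Let $I_e$ be the set of even slots in the consecutive pairs given to $e$. For $k\ge1$, let $\tau_k$ be the first slot with label $k$, and put $\tau_0=0$. All other slots are *copies*. The *stage* of slot $t$ is the largest $k$ with $\tau_k\le t$.

Consider real variables $s_1,\dots,s_N$, where $s_t$ may depend on the chain up to the stage of $t$. Put $s_0=0$ and $d_t=s_t-s_{t-1}$, and define

$$P(s)=\sum_{\text{copies }t}|s_t-s_{\tau_{\mathrm{label}(t)}}|+\sum_{k=1}^n\operatorname{dist}(s_{\tau_k},[0,1]),$$

$$G(s)=E\Big[\sum_e\mu_e\Big(\sum_{j\in I_e}d_j-o_e\Big)^++2N\,P(s)\Big].$$

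If $v$ is feasible and $s_t=v_{\mathrm{label}(t)}$, then $G(s)=C(v)$ and all $|d_t|\le1$.

Conversely, given $s$, put $v_k=\operatorname{clip}(s_{\tau_k})$. Then $\sum_t|s_t-v_{\mathrm{label}(t)}|\le NP(s)$. Each $s_t$ occurs in at most one of the displayed hinges, with coefficient $\pm1$. Hence

$$G(s)\ge C(v). \tag{17}$$

We now expand $P$ using $|z|=2z^+-z$ and $\operatorname{dist}(z,[0,1])=(z-1)^++z^+-z$. With an enlarged list of terms, this gives

$$G(s)=E\Big[\sum_e\nu_e\Big(\sum_{j\in I_e}d_j-o_e\Big)^+-\sum_t\eta_td_t\Big], \tag{18}$$

where $\sum_e\nu_e\le5N^2$, $0\le\eta_t\le2N^2$ and $|o_e|\le N$.

Let $i_e=\min I_e$ and $t_e=\max I_e$. We call $e$ *short* if $I_e$ is the whole interval $\{i_e,\dots,t_e\}$. Otherwise $I_e$ consists of the even members of that interval, and we call $e$ *long*. A difference program has only short terms.

**Step 2: The instance.** Let $a_j=2N$ for even $j$ and $a_j=6N$ for odd $j$. The initial backlog is $\boldsymbol a$.

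The channel passes through *working* states $(t,\xi)$ for $t=1,\dots,N$, where $\xi$ is the state of the chain at the stage of $t$. A working state has price $p_t$ and peak rate $6N^2(N+1)$, which cannot be exceeded.

After working slot $t_e$, the channel may branch off to *test* $e$. The test has a single slot with price zero and peak rate $R_e$. This slot is $T_e=t_e+1$ if $e$ is short. It is $T_e=t_e+N+1$ if $e$ is long, and the slots in between are blocked. After a test, or after slot $N$ if no test is entered, the channel stays blocked forever.

The branching is independent of the chain. We choose its probabilities so that test $e$ occurs with total probability $\sigma\nu_e\alpha^{1-T_e}$. These numbers sum to at most $1/6$. Let $\pi_t$ be $\alpha^{t-1}$ times the probability that slot $t$ is working. Then $\pi_t$ is non-increasing and at least $\frac56\alpha^N$. Set

$$p_t=t-\frac{\sigma}{\pi_t}\Big(\eta_t+\sum_{e:\,t\in I_e}\nu_e(t-i_e)\Big). \tag{19}$$

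The bracket is at most $7N^3$, so $t-\frac12\le p_t\le t$. The rates $R_e$ are fixed in Step 4.

Let $Y_{j,t}=\sum_{u\le t}y_{j,u}$. No overflow occurs up to slot $N+1$. With nothing sent in blocked slots, the backlog of queue $j$ at the test slot is

$$x_{e,j}=\begin{cases}B,& e\text{ long and } j\text{ odd},\\ T_ea_j-Y_{j,t_e},&\text{otherwise.}\end{cases}$$

Indeed, in a long test an odd queue receives $6N(N+1)=B$ new units, while an even queue holds at most $2N(2N+1)\le B$.

The test slot is the last useful slot, so it is optimal to serve in priority order up to $R_e$. Since $w_j=j$, this earns $\sum_i\min(R_e,X_{e,i})$, where $X_{e,i}=\sum_{j\ge i}x_{e,j}$. Thus the best value compatible with given working decisions is

$$J(y)=E\Big[\sum_{t,j}\pi_t(j-p_t)y_{j,t}+\sigma\sum_e\nu_e\sum_i\min(R_e,X_{e,i})\Big]. \tag{20}$$

**Step 3: Reduction to staircase policies.** A policy is a *staircase* if, in working slots, $y_{j,t}=a_j$ for $t<j$ and $y_{j,t}=0$ for $t>j$.

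Given any policy $y$, let $y'$ be the staircase with $y'_{j,j}=(Y_{j,j}-(j-1)a_j)^+$. It is feasible and causal, and $y'_{1,1}=y_{1,1}$. Put

$$U_j=\sum_{t<j}(ta_j-Y_{j,t})+\sum_{t>j}y_{j,t}.$$

Then $Y'_{j,j}\ge Y_{j,j}$, and $|Y'_{j,t}-Y_{j,t}|\le U_j$ for all $t$.

Fix $j$ and write $b_t=\pi_t(j-p_t)$. Summation by parts gives

$$\sum_tb_ty_{j,t}=\sum_{t<j}(b_t-b_{t+1})Y_{j,t}+b_jY_{j,j}+\sum_{t>j}b_ty_{j,t}.$$

For $t<j$, we have $b_t-b_{t+1}\ge\pi_t(p_{t+1}-p_t)\ge\pi_N/2$. Also $b_j\ge0$, and $b_t\le-\pi_N/2$ for $t>j$.

Passing from $y$ to $y'$ therefore raises the first sum in (20) by at least $\frac5{12}\alpha^N\sum_jU_j$. It lowers the second sum by at most $5N^3\sigma\sum_jU_j\le\frac16\alpha^N\sum_jU_j$. Hence $J(y')\ge J(y)$.

**Step 4: The value of a staircase.** Write $y_{t,t}=1+d_t$, which defines $s$. Let $\bar X_{e,i}$ be the value of $X_{e,i}$ at $d=0$, and set

$$R_e=\bar X_{e,i_e}-o_e.$$

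The test states remember $\xi$, so $R_e$ is a function of the channel state. Every queue holds at least $2N$ units at a test. Thus $R_e\ge0$ and $\bar X_{e,i}-\bar X_{e,i+1}\ge2N$.

For $i\ge i_e$, we have $X_{e,i}=\bar X_{e,i}-\sum_{j\in I_e,\,j\ge i}d_j$. In particular,

$$\min(R_e,X_{e,i_e})=R_e-\Big(\sum_{j\in I_e}d_j-o_e\Big)^+.$$

Bound the other minima by $R_e$ for $i<i_e$, and by $X_{e,i}$ for $i>i_e$. This gives

$$\sum_i\min(R_e,X_{e,i})\le i_eR_e+\sum_{i>i_e}\bar X_{e,i}-\sum_{j\in I_e}(j-i_e)d_j-\Big(\sum_{j\in I_e}d_j-o_e\Big)^+. \tag{21}$$

If all $|d_t|\le1$, then $|X_{e,i}-\bar X_{e,i}|\le N$. Together with $|o_e|\le N$ and the spacing $2N$, this makes (21) an equality.

Substitute (21) into (20). By (19), the linear coefficient of $d_t$ is $\sigma\eta_t$. By (18), we obtain $J(y)\le J_0-\sigma G(s)$, with equality if all $|d_t|\le1$, where

$$J_0=\sum_t\pi_t\Big(t-p_t+\sum_{j>t}(j-p_t)a_j\Big)+\sigma\sum_e\nu_e\Big(i_eE[R_e]+\sum_{i>i_e}\bar X_{e,i}\Big).$$

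Step 3 and (17) now prove (ii). An optimal $v$ gives a feasible staircase with all $|d_t|\le1$, which proves (i). Statement (iii) holds by construction. Overflow was used only in long tests, which proves (iv). ∎

*Appendix C: Proof of Theorem 2*

**Membership.** Truncate (2) after polynomially many slots, and round all decisions down to a grid with polynomially many bits. Rounding down preserves feasibility and does not raise the cost, and the lost utility can be made smaller than $\varepsilon/2$. The resulting finite recursion can be evaluated depth-first in polynomial space.

**The interactive proof.** Let $\Psi=Q_1z_1\cdots Q_nz_n\,\varphi$ be a quantified Boolean formula, with $\varphi$ in conjunctive normal form and at most three literals per clause. Deciding its truth is PSPACE-complete [21]. We may assume that every variable occurs at most three times. To arrange this, give each occurrence a fresh innermost existential variable, and tie these to the original by a cycle of implications.

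We use Shen's arithmetization [17] over a prime field $\mathbb F_q$. Let $C_1,\dots,C_r$ be the usual polynomials of the clauses. For a variable $z_i$, write $f^0,f^1$ for the restrictions of $f$ to $z_i=0,1$. Define the operators

$$\forall_if=f^0f^1,\quad \exists_if=1-(1-f^0)(1-f^1),\quad \mathsf L_if=(1-z_i)f^0+z_if^1,\quad \mathsf C_lf=C_lf.$$

Let $O_1,\dots,O_M$ be the sequence

$$Q_1\,\mathsf L_1\;\;Q_2\,\mathsf L_1\mathsf L_2\;\cdots\;Q_n\,\mathsf L_1\cdots\mathsf L_n\;\;\mathsf C_1\cdots\mathsf C_r .$$

Put $F_M=1$ and $F_{k-1}=O_kF_k$. Each $F_k$ has degree at most 3 in each variable, and $F_0$ is the truth value of $\Psi$.

Choose a prime $q\in[6M,12M]$ and independent uniform coins $r_1,\dots,r_M\in\mathbb F_q$. Starting from $\rho_0=0\in\mathbb F_q^n$, define points $\rho_k$ and univariate polynomials $g_k$ as follows.

- If $O_k$ acts on $z_i$, then $g_k(z)$ is $F_k$ evaluated at $\rho_{k-1}$ with coordinate $i$ replaced by $z$. The point $\rho_k$ is $\rho_{k-1}$ with coordinate $i$ replaced by $r_k$.
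- If $O_k=\mathsf C_l$, then $g_k$ is the constant $F_k(\rho_{k-1})$, and $\rho_k=\rho_{k-1}$.

Let $\gamma_k=F_k(\rho_k)$. Then $g_k$ has degree at most 3 and depends only on $r_1,\dots,r_{k-1}$. Moreover,

$$\gamma_k=g_k(r_k),\qquad \gamma_{k-1}=\Phi_k\big(g_k;(r_i)_{i\in D_k}\big).$$

According to the type of $O_k$, the map $\Phi_k(g;\cdot)$ is

$$g(0)g(1),\quad 1-(1-g(0))(1-g(1)),\quad (1-\rho_{k-1,i})g(0)+\rho_{k-1,i}\,g(1),\quad\text{or}\quad C_l(\rho_{k-1})g(0).$$

It reads a fixed set $D_k$ of at most three earlier coins.

**The hinge program.** First choose variables $u_{0,\gamma}$ for $\gamma\in\mathbb F_q$. In round $k=1,\dots,M$:

1. Choose $m_{k,g}$ for each of the $q^4$ polynomials $g$ of degree at most 3.
2. Observe $r_k$.
3. Choose $b_{k,z}$ and $u_{k,\gamma}$ for all $z,\gamma\in\mathbb F_q$.

The chain stores only the latest coin. Consider the following inequalities, for all $k$, all $z,\gamma\in\mathbb F_q$ and all $\zeta\in\mathbb F_q^{D_k}$:

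$$\begin{aligned}
&\text{(a)}\quad \mathbb 1[r_k=z]\le b_{k,z},\\
&\text{(b)}\quad \textstyle\sum_g m_{k,g}\le1,\\
&\text{(c)}\quad \textstyle\sum_{g:\,\Phi_k(g;\zeta)=\gamma}m_{k,g}\le u_{k-1,\gamma}+\sum_{i\in D_k}(1-b_{i,\zeta_i}),\\
&\text{(d)}\quad \textstyle u_{k,\gamma}\le\sum_{g:\,g(z)=\gamma}m_{k,g}+1-b_{k,z},\\
&\text{(e)}\quad u_{0,0}\le0,\qquad 1\le u_{M,1}.
\end{aligned}$$

Let $H$ be the number of inequalities and $V$ the sum of their violations. Then $C=E[V]/H$ is a hinge program of polynomial size.

Suppose that $\Psi$ is true. The causal choices $m_{k,g}=\mathbb 1[g=g_k]$, $u_{k,\gamma}=\mathbb 1[\gamma=\gamma_k]$ and $b_{k,z}=\mathbb 1[z=r_k]$ satisfy all the inequalities. Hence $C^*=0$.

Suppose that $\Psi$ is false, so that $\gamma_0=0$, and consider any feasible choice of the variables. Apply (a), (c) and (d) at the actual coins:

$$m_{k,g_k}\le u_{k-1,\gamma_{k-1}}+V,$$

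$$u_{k,\gamma_k}\le m_{k,g_k}+\sum_{g\ne g_k}m_{k,g}\,\mathbb 1[g(r_k)=g_k(r_k)]+V.$$

Both $g_k$ and the $m_{k,g}$ are fixed before $r_k$ is drawn. Distinct polynomials of degree at most 3 agree at no more than three points. By (b), the last sum therefore has expectation at most $(3/q)(1+EV)$. It follows that

$$E\,u_{k,\gamma_k}\le E\,u_{k-1,\gamma_{k-1}}+3/q+3EV.$$

Summing over $k$, and using (e) and $\gamma_M=1$, we get $1\le\frac12+(3M+2)EV$. Hence $C^*\ge1/(10MH)$.

Now apply Theorem 1 with $\alpha=1-1/(4N)$, so that $\sigma\ge1/(60N^3)$. Put $\varepsilon=1/(2400N^3MH)$. Then $J^*=J_0$ if $\Psi$ is true, and $J^*\le J_0-4\varepsilon$ if it is false. ∎

*Appendix D: Proof of Theorem 3*

For (i) and (ii), we apply Theorem 1 with $\alpha=1$ to the program of Appendix C. The gap is again at least $4\varepsilon$.

**(i)** Replace the final blocked state by $3(N+1)$ blocked slots and one *clearing* slot, which has price zero and peak rate $NB$. The channel then restarts. It is irreducible on its reachable states.

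We may assume that nothing is sent in blocked slots, so all buffers are full at each clearing slot. Leaving $z_j$ units in queue $j$ at that slot loses $\sum_jw_jz_j$. It gains at most this amount in the next cycle, because any schedule that uses the leftover becomes feasible without it after removing at most $z_j$ units from each queue $j$.

Hence it is optimal to clear everything. By the renewal-reward theorem, the optimal average is $(J^*+B\sum_jw_j)/\bar T$. The mean cycle length $\bar T\le5N+5$ is computable in polynomial time, so the gap remains inverse-polynomial.

**(ii)** Multiply $\boldsymbol a$, $B$ and all peak rates by an integer $\Lambda$. The optimum becomes $\Lambda J^*$. Next, replace each slot by a block of $Q$ slots, and divide the arrival vector and the initial backlog by $Q$. The channel moves deterministically within a block, with the following gains.

- A working block has a rational gain $g$ with $p_t\le(\ln2)/g\le(1+1/Q)p_t$.
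- The last slot of a test block has gain $2^{R}$, where $R$ is the scaled peak rate.
- Every other slot has gain $1/(2K)$, which makes transmission unprofitable.

Let $J'$ be the new optimum. Since data can always be withheld, we may restrict attention to policies whose reward is non-negative in every slot.

Summing such a policy over the blocks gives a feasible policy of the scaled instance with the same utility. In working blocks, $(2^y-1)/g\ge p_ty$. In the test slot, $(2^y-1)2^{-R}\ge K(y-R)^+-2K^2$. Therefore $J'\le\Lambda J^*+2K^2$.

Conversely, take an optimal policy of the scaled instance and spread each working decision evenly over its block. This is feasible. Since $2^y-1\le y(1+y)\ln 2$ for $y\le1$, a polynomially large $Q$ keeps the extra cost of all working blocks below 1. The test costs at most 1. Therefore $J'\ge\Lambda J^*-2$.

Choose $\Lambda=\lceil 2K^2/\varepsilon\rceil$, which leaves a gap of at least $5K^2$. The rewards are polynomially bounded and vanish after $(2N+1)Q$ slots. Hence some $\alpha<1$ with polynomial $1/(1-\alpha)$ changes $J'$ by at most 1.

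**(iii)** In the instance of Appendix C, let $U(\bar c)$ be the optimal utility under the budget $\bar c$. This function is non-decreasing, and $J^*=\max_{\bar c}[U(\bar c)-\bar c]$ over a polynomially bounded range. Approximating $U$ on a grid of inverse-polynomial mesh therefore approximates $J^*$. ∎

*Appendix E: Proof of Theorem 4*

We first show that difference programs can evaluate trees of gates.

A *gate* with $m$ inputs consists of a bipartite graph on $\{1,\dots,m\}=\mathcal L\cup\mathcal R$ and rational numbers $\kappa\in[0,m]$ and $\theta\in(0,m]$. Given $\beta\in\{0,1\}^m$, call $l\in\mathcal L$ *active* if $\beta_l=1$, and call $r\in\mathcal R$ *active* if $\beta_r=0$.

Let $\phi(\beta)$ be the number of active vertices of $\mathcal L$ left unmatched by a maximum matching among the active vertices. The output is 0 if $\phi\le\kappa$, is 1 if $\phi\ge\kappa+\theta$, and is otherwise undefined. With $\mathcal R=\emptyset$ and $\theta=1$, the choice $\kappa=0$ gives OR, and $\kappa=m-1$ gives AND.

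**Lemma.** Consider a tree with one type of gate on each level and with bits on the leaves, such that all gate outputs are defined. Let $\beta^*$ be the output at the root, and let $\delta$ be the product of $\theta/m$ over the levels. There is a difference program, whose chain walks from the root to a uniformly random leaf, such that

$$C(v)\ge C^*+\frac{\delta}{2S}\,|v_1-(1-\beta^*)| \tag{22}$$

for every feasible $v$. Its size $S$ is linear in the total size of the graphs, counting one graph per level. The leaf bits enter only through the offset of the last term.

*Proof.* We normalize the weights at the end. Each level has a *carrier* variable $v$, and the carrier of the root is $v_1$. We arrange that, at a node with output $\beta$, the minimum remaining cost is

$$\text{const}+\delta'\beta v. \tag{23}$$

Here $\delta'$ is the product of $\theta/m$ from that level downward, and the constant depends only on the node.

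At a leaf, we use the single term $(v-1+\beta)^+=\beta v$.

Now consider a gate whose children satisfy (23) with the factor $\delta'$. After the carrier $v$, choose variables $u,s_1,\dots,s_m$. The chain then draws a uniform child $j$, and the next carrier $v'$ is chosen. Include the terms

$$\delta'\sum_i\big(s_i-v'-\mathbb 1[i\ne j]\big)^+,$$

$$\frac{\delta'}m\Big[\theta(v-u)^++\kappa(1-u)^++\sum_{l\in\mathcal L}(u-s_l)^++\sum_{r\in\mathcal R}(1-s_r)^++\sum_{\text{edges }lr}(s_r-s_l)^+\Big].$$

Minimizing over $v'$ gives $\delta'\beta_js_j$ plus a constant. Average over $j$ and divide by $\delta'/m$. Up to a constant, the part that involves $s$ is then

$$\sum_{l\text{ active}}s_l-\sum_{r\text{ active}}s_r+\sum_l(u-s_l)^++\sum_{lr}(s_r-s_l)^+. \tag{24}$$

Fix a maximum matching among the active vertices, and let $\psi$ be the number of active vertices of $\mathcal R$ that it misses. We claim that the minimum of (24) is $\phi u-\psi$.

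For the lower bound, each matched pair contributes at least 0. Each unmatched active $l$ contributes at least $u$, and each unmatched active $r$ contributes at least $-1$.

For the upper bound, König's theorem gives a vertex cover of the active subgraph with the same size as the matching. Set $s_l=u$ for active $l$ outside the cover, and $s_l=1$ for all other $l$. Set $s_r=1$ for active $r$ outside the cover, and $s_r=u$ for all other $r$. Every hinge in (24) vanishes, and the value is $\phi u-\psi$.

It remains to minimize $\theta(v-u)^++(\phi-\kappa)u$ over $u\in[0,1]$. The minimum is independent of $v$ if $\phi\le\kappa$, and it equals $\theta v$ if $\phi\ge\kappa+\theta$. This proves (23) for the gate.

At the root, add the term $\frac\delta2(1-v_1)^+$. The minimum cost given $v_1$ then has slope $\delta(\beta^*-\frac12)$. Every weight is at most 1, so normalizing divides the cost by at most $S$. This proves (22). ∎

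Now take a quantified formula with $n$ variables and $r$ clauses of three literals each. Its tree has $n$ binary levels, with OR for $\exists$ and AND for $\forall$. These are followed by an AND over the clauses and an OR over the literals of the chosen clause. A leaf bit is the truth value of the chosen literal, and $\delta=2^{-n}/(3r)$.

To keep the chain small, we let it remember only its last two draws, and we store the assignment in the variables. Immediately after a Boolean variable is drawn, introduce a variable $b_\lambda$ for each of its two literals $\lambda$, with the term $(b_\lambda-\mathbb 1[\lambda\text{ is false}])^+$. Replace the leaf term by

$$\sum_\lambda\big(v-b_\lambda-\mathbb 1[\lambda\text{ is not the chosen literal}]\big)^+.$$

All these terms have weight 1 before normalization. On every sample path, resetting $b_\lambda$ to $\mathbb 1[\lambda\text{ is false}]$ does not increase the cost, and it restores the original leaf term. Hence (22) still holds, with $S$ the new size.

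Apply Theorem 1(iv). By Theorem 1(ii) and (22), every deterministic policy loses at least

$$\frac{\sigma\delta}{N}\,\big|\operatorname{clip}(y_{1,1}-1)-(1-\beta^*)\big|. \tag{25}$$

A policy that loses less than $\sigma\delta/(2N)=2^{-O(N)}$ therefore has $y_{1,1}<3/2$ exactly when the formula is true. ∎

*Appendix F: Proof of Theorem 5*

We use two published results. Write $\mathsf R_\epsilon$ for randomized query complexity with error $\epsilon$.

(A) For infinitely many $m$, there is a bipartite graph on $m$ vertices whose edges are partitioned into $M=m^{\Omega(1/\log\log m)}$ induced matchings, each with at least $m/7$ edges. This is due to [19]; see [22, Section 1 and Lemma 3.3] for the parameters and the bipartite form.

(B) For every relation $f$ and every partial Boolean function $g$, the block composition satisfies $\mathsf R_{1/3}(f\circ g)=\Omega\big(\mathsf R_{4/9}(f)\sqrt{\mathsf R_{1/3}(g)}\big)$ [23, Corollary 1].

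Let $g$ be the gate on the graph in (A), with $\kappa=0$ and $\theta=m/28$.

**One gate.** Choose one of the $M$ matchings uniformly, and make all vertices outside it inactive. Toss a fair coin for each of its edges. Following [19], define two input distributions.

- Under $\mathcal D_0$, both endpoints are active on heads, and neither is active on tails.
- Under $\mathcal D_1$, only the left endpoint is active on heads, and only the right endpoint is active on tails.

Under $\mathcal D_0$, we have $\phi=0$. Under $\mathcal D_1$, the active vertices span no edge, because the matching is induced. Then $\phi$ is the number of heads, so $g=1$ with probability $1-o(1)$.

A decision tree of depth $k$ mentions at most $2^k$ vertices, and these span at most $4^k$ edges. Unless the chosen matching contains one of those edges, the two distributions agree on the mentioned vertices. The tree therefore distinguishes them with advantage at most $4^k/M$. An algorithm with error $1/3$ has advantage at least $1/3-o(1)$. Hence

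$$\mathsf R_{1/3}(g)=\Omega(\log M)=\Omega(\log m/\log\log m).$$

**The tree.** Let $g_D$ be the tree of these gates with depth $D=\lceil\log_2m\rceil$. For Boolean outputs, $\mathsf R_{4/9}$ and $\mathsf R_{1/3}$ differ by at most a constant factor. By (B), for large $m$ each level multiplies the query complexity by at least $(\log m)^{1/3}$. Thus

$$\mathsf R_{1/3}(g_D)\ge(\log m)^{D/3}=m^{\Omega(\log\log m)}.$$

**The reduction.** Apply the Lemma to each valid input of $g_D$, letting the chain remember its entire path. Then apply Theorem 1(iv) with $\alpha=1-1/(4N)$. We have

$$m\le N=O(m^2\log m),\qquad \delta=28^{-D}\ge m^{-5}/28,\qquad \sigma\ge1/(60N^3).$$

Put $\varepsilon=\sigma\delta/(6N)$, which is at least $N^{-O(1)}$.

Apply (25) conditionally on the scheduler's internal and simulator randomness. An $\varepsilon$-optimal scheduler then satisfies

$$E\,\big|\operatorname{clip}(y_{1,1}-1)-(1-\beta^*)\big|\le\tfrac16 .$$

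By Markov's inequality, its first decision determines $\beta^*$ with error at most $1/3$.

By Theorem 1(iii), the instances differ only in their peak rates, and each peak rate depends on at most one leaf bit. A simulator call can therefore be answered with at most one query to the input of $g_D$. The number of calls is at least $\mathsf R_{1/3}(g_D)=N^{\Omega(\log\log N)}$. ∎
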